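# Simulated Annealing Tolerates Inaccurate Costs on Dense and Pseudorandom Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel and approximate annealing programs misjudge the cost of each move. The standard bounds on the resulting equilibrium require that the errors belong to states rather than moves, or that the annealer mixes rapidly. Neither can be expected of a parallel program at low temperature.

We fix the temperature $T$, the arity of the cost terms, and the alphabet size. The errors may depend on the whole history, and have conditional mean absolute value at most $\delta T$, with $\delta$ below a constant. For problems with $N$ variables we prove: 1) For every dense cost-function and every $\alpha\in(0,1)$, the long-run probability of each state is within a factor $e^{\omega N}$ of its Boltzmann probability, where $\omega=K(\delta+N^{-1/4})^{1-\alpha}$. The constant $K$ depends only on $\alpha$ and the fixed parameters. Mixing may be exponentially slow. 2) The same bound controls the expected cost and the run-time, and covers programs that read $\delta N$ stale variables. 3) Any fixed $\omega>0$ is also attained, for small $\delta$ and large $N$, by every bounded cost-function on a sufficiently pseudorandom hypergraph with balanced degrees. This includes random regular graphs of large constant degree. 4) The power of $\delta$ cannot exceed $1$, and pseudorandomness cannot be dropped.

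**Key Words and Phrases:** Parallel simulated annealing, perturbed Markov chains, metastability, mean-field equations, quantitative Sard theorem.

## 1. *Introduction*

An annealing problem has $N$ variables, each taking one of $q$ values, and a cost-function $C$ on the state set $S=[q]^N$. One step of the algorithm picks a variable and a value, uniformly and independently of the past. This proposes a move from the current state $x$ to a state $y$. At temperature $T$ the move is accepted with probability

$$A(x,y)=\min\{1,e^{-(C(y)-C(x))/T}\}.$$

The equilibrium is the Boltzmann distribution $\pi\propto e^{-C/T}$. We call $N$ steps a *sweep*.

### 1.1. *Dense Cost-Functions*

A cost-function is *dense of arity* $r\ge2$ if

$$C(x)=N^{1-r}\sum_{v_1,\dots,v_r\text{ distinct}}c_{v_1\dots v_r}(x_{v_1},\dots,x_{v_r}),\qquad |c_{v_1\dots v_r}|\le1. \tag{1}$$

The terms are arbitrary, and may ignore some of their arguments. One move changes $C$ by at most $2r$.

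The class contains dense instances of maximum cut, satisfiability and quadratic binary optimization. It also contains dense graph partitioning with a quadratic balance penalty, and the mean-field Ising and Potts models. These landscapes can have many valleys, separated by barriers of order $N$.

### 1.2. *Errors*

An inaccurate program uses $C(y)-C(x)+\xi$ in place of the true difference. The errors have *size* $\delta$ if, at every step,

$$\mathrm E\big[\,|\xi|\;\big|\;\text{the past and the proposed move}\,\big]\le\delta T. \tag{2}$$

This covers errors of magnitude at most $\delta T$, and centered Gaussian errors with state-dependent standard deviation at most $\delta T$.

It also covers stale data. Suppose a step reads the moved variable correctly, and reads outdated values for at most $p$ others. For a dense cost-function the error is at most $4r^2p/N$, however the outdated variables were chosen. So size $\delta$ permits a number of stale variables proportional to $\delta N$.

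The inaccurate process need not be a Markov chain. A *long-run distribution* $\dot\pi$ is any limit point of the averaged distributions of the first $n$ states, as $n\to\infty$.

### 1.3. *The Problem*

Greening [16] asked how such errors affect the equilibrium, the expected cost, and the run-time. Suppose the program anneals exactly on a wrong cost-function, whose error lies in a range of width $\gamma$. Then $e^{-\gamma/T}\pi\le\dot\pi\le e^{\gamma/T}\pi$ [16, Theorem 3.1]. For errors made move by move, [16, §7] proposes to take for $\gamma$ the error accumulated over a sequence of moves.

The difficulty is that errors in moves need not cancel around a cycle of states. A small error can then push the state along a winding valley for many sweeps. We ask three questions.

¶ *Equilibrium*: Is there an error tolerance that does not shrink with $N$, even when mixing is exponentially slow?

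¶ *Rate*: Is the damage comparable to $\delta TN$, the error accumulated in one sweep?

¶ *Scope*: What must be assumed about the cost-function?

For dense cost-functions at a fixed temperature, and small $\delta$, Theorem 5.2 gives

$$e^{-\omega N}\pi(x)\le\dot\pi(x)\le e^{\omega N}\pi(x)\quad\text{for all }x,\qquad \omega=K(\delta+N^{-1/4})^{1-\alpha}. \tag{3}$$

Here $\alpha\in(0,1)$ is arbitrary and $K=K(r,q,T,\alpha)$. So for these problems the first two answers are yes, apart from the exponent $\alpha$ and the term $N^{-1/4}$.

### 1.4. *Prior Work*

Gelfand and Mitter [14] proved convergence under noise that vanishes fast enough as the temperature falls. Ferrari, Frigessi and Schonmann [10] gave both successes and failures for partially parallel updating. These results concern a fixed instance as $T\to0$.

General perturbation bounds multiply the error by a mixing time [19] or by the number of states [21]. Both can be exponential here. De Sa, Olukotun and Ré [7], and Daskalakis, Dikkala and Jayanti [6], bound the effect of stale data under Dobrushin's condition or related rapid-mixing hypotheses. Lin, Smith and Zhao [17] obtain sharp second-order bounds from entropy factorization, which also forces rapid mixing. Crawford and De Roeck [5] prove stability for lattice ferromagnets in the uniqueness regime. These results are finer than (3) where they apply, but they do not cover exponentially slow mixing.

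Freidlin–Wentzell theory [12] does treat slow mixing, and has been applied to mean-field jump processes [3]. There the model is fixed and reduces to a finite-dimensional Markov process. Our errors allow no such reduction, and our bound is uniform over landscapes with arbitrarily degenerate critical points. We know of no earlier bound of this kind.

Several tools are borrowed. The quantity $I(\mu)$ below is a variant of the local stationarity of Liu et al. [18]. The test function in Lemma 3.2 goes back to Moser [20]. Lemma 3.3 uses the sampling idea of Arora, Karger and Karpinski [1], and is related to the decomposition of Eldan and Gross [9]. §4 combines a reduction to finite dimensions, as in Smale [23], with Yomdin's method for counting near-critical values [24].

### 1.5. *Contents*

§2 removes the dependence on history. §3 shows that the level sets of $\log(\dot\pi/\pi)$ give approximate solutions of the mean-field equations. §4 shows that these solutions account for few levels. §5 combines the two facts to prove (3), and §6 treats run-time. §7 extends the bound to sparse pseudorandom problems. §8 shows the limits of the results, and §9 summarizes.

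## 2. *Properties of Inaccurate Annealing*

Write $x\sim y$ when the two states differ in exactly one variable.

LEMMA 2.1. *Let the errors have size $\delta$. Every long-run distribution is stationary for a Markov chain with the same proposals, and with acceptance probabilities $\dot A$ satisfying $|\dot A-A|\le\delta$. If the run is stopped before each step with probability $p$, independently of everything else, then its outcome has the same distribution as that of such a chain, started and stopped in the same way.*

*Proof.* Let $\mu_n$ be the distribution after $n$ steps, and take weights $\theta_n\ge0$ that sum to $1$. Draw $n$ from these weights. Let $\dot A(x,y)$ be the probability that the next step accepts, given that it proposes $y$ from $x$. Put $\dot A=A$ where that event is null. The acceptance rule is $1/T$-Lipschitz in the cost difference, so (2) gives $|\dot A-A|\le\delta$.

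The resulting transition matrix $\dot P$ and the distribution $\mu=\sum\theta_n\mu_n$ satisfy $\mu\dot P=\sum\theta_n\mu_{n+1}$. Uniform weights on the first $n$ times give $\|\mu\dot P-\mu\|_1\le2/n$, and passing to a convergent subsequence proves the first claim. The weights $p(1-p)^n$ give $\mu=p\mu_0+(1-p)\mu\dot P$. This equation determines $\mu$, which proves the second. □

Until the end of Theorem 5.1 we fix a dense cost-function and a Markov chain with acceptance probabilities $\dot A(x,y)\in[\kappa,1]$, where $\kappa>0$. Its equilibrium $\dot\pi$ is unique and positive. Define the *imbalance*

$$a(x,y)=\log\frac{\pi(x)\dot A(x,y)}{\pi(y)\dot A(y,x)}.$$

We assume that

$$\sum_{y\sim x}a(x,y)^2\le\delta^2N\quad\text{for every }x,\qquad N^{-1/4}\le\delta\le1. \tag{4}$$

The letters $K$ and $c$, and the constants in $O(\cdot)$, denote positive quantities that depend only on $r,q,T,\kappa,\alpha$. They may change from line to line. For $x\sim y$ we have $\pi(x)\le K\pi(y)$ and $|a(x,y)|\le K$.

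The function we must bound is

$$\ell=\log(\dot\pi/\pi).$$

Put $D(x,y)=\ell(x)-\ell(y)$. Stationarity gives $qN\dot\pi(x)\ge\kappa\dot\pi(y)$ for $x\sim y$, so

$$|D(x,y)|\le\log N+K. \tag{5}$$

The net flow from $x$ to $y$ is $\dot\pi(x)\dot A(x,y)(1-e^{-D-a})$. It is antisymmetric and has zero divergence. Hence, for every function $G$ on $S$,

$$\sum_x\sum_{y\sim x}\dot\pi(x)\dot A(x,y)\big(1-e^{-D-a}\big)\big(G(x)-G(y)\big)=0. \tag{6}$$

The terms for $(x,y)$ and $(y,x)$ are equal. We use (6) with two choices of $G$.

## 3. *Local Equilibrium*

### 3.1. *Level Sets*

For a distribution $\mu$, let

$$I(\mu)=\sum_x\sum_{y\sim x}\pi(x)\Big(\sqrt{\mu(x)/\pi(x)}-\sqrt{\mu(y)/\pi(y)}\Big)^2.$$

This measures how far $\mu$ is from detailed balance under the accurate algorithm.

For real $t$, concentrate $\pi$ near the level $\ell=t$ by setting

$$\mu_t=\pi\,e^{w(t)-(\ell-t)^2/2},\qquad \Lambda_t^2=1+\mathrm E_{\mu_t}(\ell-t)^2, \tag{7}$$

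where $w(t)$ normalizes $\mu_t$.

LEMMA 3.1. $I(\mu_t)\le K\delta^2\Lambda_t^2N$.

*Proof.* Let $\phi(s)=e^{-(s-t)^2/2}$ and $\chi(s)=(1+(s-t)^2)\phi(s)$. Orient each edge $x\sim y$ so that $D\ge0$, and put $X=\int_{\ell(y)}^{\ell(x)}\chi$. Take $G(x)=\int_0^{\ell(x)}e^{-s}\chi(s)\,ds$ in (6). The edge contributes

$$\pi(x)\dot A(x,y)\big(1-e^{-D-a}\big)\int_{\ell(y)}^{\ell(x)}e^{\ell(x)-s}\chi(s)\,ds.$$

If $D>2|a|$, this is at least $c\,\pi(x)\min(D,1)X$. Otherwise $D\le K$, and it is at least $-K\pi(x)|a|X$. The contributions sum to zero, so

$$\sum_{\text{all edges}}\pi(x)\min(D,1)X\le K\sum_{D\le2|a|}\pi(x)|a|X. \tag{8}$$

The function $\chi$ is monotone on each side of $[t-1,t+1]$. So on an interval of bounded length, it is at most a constant times its larger endpoint value. On the right of (8) we therefore have $X\le K|a|\,[\chi(\ell(x))+\chi(\ell(y))]$. By (4), that side is at most $K\delta^2N\,\mathrm E_\pi\chi(\ell)$.

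Both $((\sqrt\phi)')^2$ and $|\phi'|$ are at most $\chi$. Using Cauchy–Schwarz for the first bound, we get

$$\big(\sqrt{\phi(\ell(x))}-\sqrt{\phi(\ell(y))}\big)^2\le\min(D,1)X.$$

Insert this in (8) and divide by $\mathrm E_\pi\phi(\ell)$. □

### 3.2. *Product Distributions*

Identify a state with its $N\times q$ indicator matrix. Give such matrices the norm $\|m\|^2=N^{-1}\sum_{v,i}|m_{vi}|^2$. By (1), $C/T$ extends to a homogeneous polynomial $H(m)$ of degree $r$ that is affine in each row. Put

$$f(m)=-\nabla H(m).$$

Row $v$ of $f(m)$ does not depend on row $v$ of $m$.

A *field* is a real $N\times q$ matrix $u$ whose entries have magnitude at most $(r/T)(5\sqrt q)^{r-1}$. In particular, $f(m)$ is a field whenever $m$ is real and $\|m\|\le5$. Let $\sigma(u)_{vi}=e^{u_{vi}}/\sum_je^{u_{vj}}$, and let $P_u$ be the product distribution with marginals $\sigma(u)$. Define

$$\rho(u)=\|u-f(\sigma(u))\|,\qquad g(u)=\frac1N\mathrm E_{P_u}\ell,\qquad F(u)=\frac1N\mathrm{KL}(P_u\|\pi).$$

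Here KL is relative entropy. The mean-field equations say $\rho(u)=0$, and $F$ is the mean-field free energy.

We need two standard facts about $P=P_u$, whose marginal probabilities are at least $c$. The first is the logarithmic Sobolev inequality for products [8]. For every distribution $\mu$,

$$\mathrm{KL}(\mu\|P)\le K\sum_x\sum_{y\sim x}P(x)\Big(\sqrt{\mu(x)/P(x)}-\sqrt{\mu(y)/P(y)}\Big)^2. \tag{9}$$

Second, suppose one move changes $G$ by at most $\Delta$. The bounded-differences inequality [4] gives $\mathrm E_P\exp[(G-\mathrm E_PG)^2/(\Delta^2N)]\le\sqrt2$. The entropy inequality $\mathrm E_\mu Y\le\mathrm{KL}(\mu\|P)+\log\mathrm E_Pe^Y$ then yields

$$\mathrm E_\mu(G-\mathrm E_PG)^2\le\Delta^2N\,\big(\mathrm{KL}(\mu\|P)+1\big). \tag{10}$$

Each entry of $f(x)$ has $\Delta\le K/N$, and $\mathrm E_Pf(x)=f(\sigma(u))$. Thus

$$N\,\mathrm E_\mu\|f(x)-f(\sigma(u))\|^2\le K\big(\mathrm{KL}(\mu\|P)+1\big). \tag{11}$$

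Finally, let $b(x,y)$ be the increase in $\log(P/\pi)$ from $x$ to $y\sim x$. It is a difference of two entries in one row of $u-f(x)$. So

$$|b|\le K,\qquad\sum_{y\sim x}b(x,y)^2\le KN\|u-f(x)\|^2. \tag{12}$$

LEMMA 3.2. *Let $u$ be a field and $\eta=\rho(u)+\delta$. For every distribution $\mu$,*

$$|\mathrm E_\mu\ell-Ng(u)|\le K\big(\mathrm{KL}(\mu\|P_u)+\eta^2N\big).$$

*The derivatives of $g$ and $F$ at $u$, in any direction of norm one, have magnitude at most $K\eta$.*

*Proof.* Write $P=P_u$. For $|\lambda|\le1/2$, let $Q_\lambda\propto Pe^{\lambda\ell}$ and $k_\lambda=\mathrm{KL}(Q_\lambda\|P)$. Taking $G=Q_\lambda/\dot\pi$ in (6) gives

$$\sum_x\sum_{y\sim x}Q_\lambda(x)\dot A(x,y)\big(1-e^{-D-a}\big)\big(e^{(1-\lambda)D+b}-1\big)=0.$$

If $|D|>4(|a|+|b|)$, both brackets have the sign of $D$. Their product is then at least $(1-e^{-|D|/4})(e^{|D|/4}-1)\ge D^2/16$. Otherwise, both $D^2$ and the magnitude of the product are at most $K(a^2+b^2)$. With (4), (11) and (12), this proves

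$$\mathrm E_{Q_\lambda}\sum_{y\sim x}D^2\le K\,\mathrm E_{Q_\lambda}\sum_{y\sim x}(a^2+b^2)\le K(\eta^2N+k_\lambda).$$

Apply (9) to $Q_\lambda$, using $(e^{s/2}-e^{s'/2})^2\le(s-s')^2(e^s+e^{s'})$ and $P(x)\le KP(y)$ for neighbors. We obtain $k_\lambda\le K\lambda^2(\eta^2N+k_\lambda)$. So there is a constant $\lambda_0>0$ such that $k_\lambda\le K\lambda^2\eta^2N$ for $|\lambda|\le\lambda_0$.

Now use Herbst's argument. The derivative of $\lambda^{-1}\log\mathrm E_Pe^{\lambda\ell}$ is $k_\lambda/\lambda^2$. Integrating,

$$\log\mathrm E_Pe^{\lambda(\ell-Ng(u))}\le K\lambda^2\eta^2N\qquad(|\lambda|\le\lambda_0).$$

The entropy inequality at $\lambda=\pm\lambda_0$ gives the first claim. Letting $\lambda\to0$ gives $\mathrm{Var}_P\,\ell\le K\eta^2N$.

The derivative of $g$ in direction $u'$ is $N^{-1}\mathrm{Cov}_P(\ell,\sum_vu'_{v,x_v})$. The second argument has variance at most $N\|u'\|^2$, which gives the bound for $g$.

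With $m=\sigma(u)$, we have $NF=\sum m_{vi}\log m_{vi}+H(m)+\text{const}$. Let $m'$ be the derivative of $m$ in direction $u'$. Its rows sum to zero, so the derivative of $F$ is $N^{-1}\sum(u-f(m))_{vi}m'_{vi}$. This has magnitude at most $K\rho(u)\|u'\|$. □

### 3.3. *From Level Sets to Fields*

LEMMA 3.3. *Suppose $\delta\Lambda_t\le\eta\le3$. There is a field $u$ with*

$$\rho(u)\le K\eta,\qquad|g(u)-t/N|\le K\eta,\qquad|F(u)-w(t)/N|\le K\eta.$$

*Proof.* Each entry of $f(x)$ is an average over all $(r-1)$-tuples of variables. The term for a tuple depends only on the values of its variables, and has magnitude at most $r/T$.

Sample $n=\lceil\sqrt N\rceil$ tuples independently, and let $W$ be the set of variables that occur in them. Let $u$ be the corresponding sample average. It is a field determined by the sample and by $x_W$. For every $x$, the mean of $\|u-f(x)\|^2$ over the sample is at most $K/n$.

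Draw $x_W$ from $\mu_t$. Let $p$ be its probability, and let $\mu$ be $\mu_t$ conditioned on it. Let $I_W(\mu)$ be the part of $I(\mu)$ that comes from moves outside $W$. Consider the four nonnegative quantities

$$I_W(\mu),\qquad N\,\mathrm E_\mu\|u-f(x)\|^2,\qquad\log(1/p),\qquad\mathrm E_\mu(\ell-t)^2. \tag{13}$$

Their expectations are at most $I(\mu_t)$, $KN/n$, $rn\log q$ and $\Lambda_t^2$. Each of these is at most $K\eta^2N$, by Lemma 3.1 and $\delta\ge N^{-1/4}$. Fix an outcome in which the sum of the four is at most $K\eta^2N$.

For $P=P_u$ and $x\sim y$,

$$P(x)\left(\sqrt{\tfrac{\mu(x)}{P(x)}}-\sqrt{\tfrac{\mu(y)}{P(y)}}\right)^2\le2\pi(x)\left(\sqrt{\tfrac{\mu(x)}{\pi(x)}}-\sqrt{\tfrac{\mu(y)}{\pi(y)}}\right)^2+K\mu(y)\,b(y,x)^2.$$

Apply (9) to the variables outside $W$, and then (12). The variables in $W$ contribute at most $K|W|$ to the relative entropy. Hence

$$\mathrm{KL}(\mu\|P)\le K\eta^2N. \tag{14}$$

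The second bound in (13), together with (11), gives $\rho(u)\le K\eta$. The fourth bound in (13), together with Lemma 3.2, gives $|g(u)-t/N|\le K\eta$.

For the last claim, compute $\mathrm{KL}(\mu\|\pi)$ in two ways. By (7) and (13), it equals

$$w(t)-\tfrac12\mathrm E_\mu(\ell-t)^2+\log(1/p)=w(t)+O(\eta^2N).$$

By (10), (12) and (14), it also equals

$$\mathrm{KL}(\mu\|P)+\mathrm E_\mu\log(P/\pi)=NF(u)+O(\eta N).\qquad\square$$

## 4. *Approximate Mean-Field Solutions*

By Lemma 3.2, $g$ and $F$ change slowly along a path of fields on which $\rho$ is small. We now show that these fields form few classes, each connected by short paths. We quote one result from semialgebraic geometry.

THEOREM 4.1 (see [24, Chapter 4]). *Let $V$ be the part of a closed cube in $\mathbb R^k$, of side at most one, on which a polynomial of degree at most $d$ is nonpositive. Then $V$ has at most $K(k,d)$ connected components. Any two points of a component are joined in $V$ by a path of length at most $K(k,d)$.*

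Our fields have $qN$ coordinates, so we must first reduce the dimension.

LEMMA 4.2. *There are $k\le K$, fields $u(z)$, and vectors $R(z)\in\mathbb R^k$, defined for $z\in\mathbb R^k$ with $\|z\|\le2$, such that:*

1. *$u(z)$ is $K$-Lipschitz, and $\rho(u(z))\le K\|R(z)\|$.*
2. *The derivatives of $R$ of each order are bounded in terms of that order and $r,q,T$.*
3. *For every field $u$ there is $z$ with $\|z\|\le1$, $\|R(z)\|\le6\rho(u)$ and $\|u-u(z)\|\le K\rho(u)$.*

*Proof.* Index the entries of a matrix by a single letter. Then

$$f(m)_j=N^{1-r}\sum B_{jj_1\dots j_{r-1}}m_{j_1}\cdots m_{j_{r-1}},$$

where $|B|\le r/T$ and $B$ is symmetric in $j_1,\dots,j_{r-1}$. For complex $m,m'$ of norm at most $5$, Cauchy–Schwarz gives

$$\max_j|f(m)_j-f(m')_j|\le K\|m-m'\|. \tag{15}$$

Consider the linear map that sends $m$ to the array $N^{-1}\sum_{j_1}B_{jj_1\dots j_{r-1}}m_{j_1}$. Give an array the squared norm $N^{1-r}\sum|\cdot|^2$. The squared singular values of this map sum to $N^{-r}\sum B^2\le K$.

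Let $\Pi$ project onto the right singular vectors whose singular values exceed $1/(6r5^r)$. Its rank $k$ is at most $K$. Telescoping the product in $f$ and applying Cauchy–Schwarz, we find, for $m,m'$ as above,

$$\|f(m)-f(m')\|\le\tfrac16\|m-m'\|\qquad\text{if }\Pi m=\Pi m'. \tag{16}$$

Identify the range of $\Pi$ isometrically with $\mathbb R^k$.

The map $\sigma$ is holomorphic on the convex set of matrices whose entries have imaginary part of magnitude at most $1/2$. There, each row of $\sigma$ has absolute sum at most $1/\cos(1/2)$. So $\|\sigma\|\le2$, and $\sigma$ is $3$-Lipschitz.

Define

$$\Psi_z(m)=\sigma\big(f(z+m-\Pi m)\big)$$

for $z\in\mathbb C^k$ with $\|z\|<3$ and $\|\mathrm{Im}\,z\|<\epsilon_1$, and for complex $m$ with $\|m\|\le2$ and $\|\mathrm{Im}\,m\|\le\epsilon_2$. By (15), this is well defined if $\epsilon_1,\epsilon_2$ are small constants. By (15) and (16), it is $K$-Lipschitz in $z$ and $\frac12$-Lipschitz in $m$.

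Comparison with the real matrix $\Psi_{\mathrm{Re}\,z}(\mathrm{Re}\,m)$ gives $\|\mathrm{Im}\,\Psi_z(m)\|\le K\epsilon_1+\epsilon_2/2$. Choose $\epsilon_1$ so that this is at most $\epsilon_2$. Then $\Psi_z$ is a contraction of its domain into itself. Its fixed point $m(z)$ is a uniform limit of iterates, so it is holomorphic in $z$. It is also $K$-Lipschitz, and real for real $z$. Put

$$R(z)=z-\Pi m(z),\qquad u(z)=f\big(m(z)+R(z)\big).$$

Since $\sigma(u(z))=m(z)$, item 1 follows from (15). Cauchy's estimates give item 2.

For item 3, let $m=\sigma(u)$ and $z=\Pi m$. Then $\Psi_z(m)=\sigma(f(m))$, so $\|\Psi_z(m)-m\|\le3\rho(u)$. Contraction gives $\|m-m(z)\|\le6\rho(u)$. This bounds $R(z)=\Pi(m-m(z))$, and (15) then bounds $u-u(z)$. □

LEMMA 4.3. *For every $\eta\ge\delta$, the planar set $\{(g(u),F(u)):\rho(u)\le\eta\}$ is covered by $K\delta^{-\alpha}$ squares of side $K(\eta+\eta^2)$.*

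*Proof.* Given $u$, take $z$ from item 3 of Lemma 4.2. The function $\rho$ is $K$-Lipschitz, so it is at most $K\eta$ on the segment from $u$ to $u(z)$. By Lemma 3.2, $g$ and $F$ change by at most $K\eta^2$ on that segment. It remains to cover the values at $u(z)$, for $\|z\|\le1$ and $\|R(z)\|\le6\eta$.

Fix an integer $d\ge k/\alpha$. Cover the unit ball by cubes of side $c\,\delta^{1/(d+1)}$. At most $K\delta^{-\alpha}$ cubes are needed. If $c$ is small, they lie in the ball of radius $2$, and on each cube the Taylor polynomial $R_d$ of degree $d$ is within $\delta$ of $R$.

In one cube, let $V=\{z:\|R_d(z)\|^2\le49\eta^2\}$. This set contains all the points of interest in the cube, and $\|R\|\le8\eta$ on it. Apply Theorem 4.1 to $V$. By Lemma 3.2 and item 1 of Lemma 4.2, $g(u(z))$ and $F(u(z))$ vary by at most $K\eta$ on each component. □

## 5. *Equilibrium Properties*

### 5.1. *State Probabilities*

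THEOREM 5.1. *Let $C$ be dense, let $\dot A\in[\kappa,1]$ satisfy (4), and let $\alpha\in(0,1)$. Then $|\ell(x)|\le K\delta^{1-\alpha}N$ for every state $x$.*

*Proof.* Let $J=[\min\ell,\max\ell]$. It contains zero, because $\pi$ and $\dot\pi$ both sum to one. We bound its length $|J|$.

By (5), each $t\in J$ is within $\log N+K$ of a value of $\ell$. Since $\pi\ge e^{-KN}$ everywhere,

$$0\le w(t)\le KN\qquad(t\in J). \tag{17}$$

Write $V_t=\mathrm{Var}_{\mu_t}\ell$. Differentiating (7) gives

$$w'(t)=t-\mathrm E_{\mu_t}\ell,\qquad w''(t)=1-V_t,\qquad\Lambda_t^2=1+w'(t)^2+V_t.$$

The derivative $w'$ is nonpositive at the left end of $J$ and nonnegative at the right end. Hence $\int_JV_t\,dt\le|J|$. Call $t\in J$ *good* if $V_t\le2$. The good levels have measure at least $|J|/2$, and we divide them into three cases.

*Case 1, $\Lambda_t\le2$.* Apply Lemma 3.3 with $\eta=2\delta$, and then the first coordinate of Lemma 4.3. All levels with $\Lambda_t\le2$, good or not, lie in $K\delta^{-\alpha}$ intervals of length $K\delta N$. Their total length is at most $K\delta^{1-\alpha}N$.

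Remove these intervals from $J$. At a local minimum of $w$ we have $w'=0$ and $V_t\le1$, so every local minimum has been removed. On each remaining interval, $w$ is monotone, or rises and then falls. What remains therefore splits into at most $K\delta^{-\alpha}$ intervals on which $w$ is monotone.

Changing variables on each of these intervals gives, for any measurable set $E$ and any $s>0$,

$$\big|\{t\text{ remaining}:w(t)\in E,\ |w'(t)|\ge s\}\big|\le K\delta^{-\alpha}|E|/s. \tag{18}$$

Every remaining good level has $|w'(t)|>1$.

*Case 2, $s\le|w'(t)|<2s$, where $s=2^j$ and $1\le s\le1/\delta$.* For good $t$ we have $\Lambda_t\le3s$. Apply Lemma 3.3 with $\eta=3s\delta$, and then the second coordinate of Lemma 4.3. This confines $w(t)$ to a set of measure $Ks\delta^{1-\alpha}N$. By (18), these levels have measure at most $K\delta^{1-2\alpha}N$. The slope $s$ has cancelled.

*Case 3, $|w'(t)|\ge1/\delta$.* By (17) and (18), these levels have measure at most $K\delta^{1-\alpha}N$.

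Summing over the cases and over $j$ gives $|J|\le K\delta^{1-2\alpha}\log(2/\delta)\,N$. Replace $\alpha$ by $\alpha/3$. □

THEOREM 5.2. *Fix $r$, $q$, $T$ and $\alpha\in(0,1)$. There are $\delta_0>0$ and $K$ such that, for every $N$, every dense cost-function of arity $r$, and all errors of size $\delta\le\delta_0$, every long-run distribution satisfies*

$$e^{-\omega N}\pi\le\dot\pi\le e^{\omega N}\pi,\qquad\omega=K(\delta+N^{-1/4})^{1-\alpha}.$$

*Proof.* We have $A\ge e^{-2r/T}$. Put $\kappa=e^{-2r/T}/2$ and take $\delta_0\le\kappa$. The chain from Lemma 2.1 has $\dot A\ge A/2\ge\kappa$ and $|a|\le K\delta$. If $\delta_0$ is small, (4) holds with $\max(K\delta,N^{-1/4})$ in place of $\delta$. Apply Theorem 5.1. □

### 5.2. *Expected Cost*

At a phase transition, a tiny change of temperature can move the expected cost by order $N$. So we compare the errors with a change of temperature. Let $\bar C(\beta)$ be the mean of $C$ under the distribution proportional to $e^{-\beta C}$.

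COROLLARY 5.3. *Under the hypotheses of Theorem 5.2, with $\beta=1/T$,*

$$\bar C(\beta+\sqrt\omega)-\sqrt\omega\,N\le\mathrm E_{\dot\pi}C\le\bar C(\beta-\sqrt\omega)+\sqrt\omega\,N,$$

*and $\mathrm E_{\dot\pi}C\le\min C+TN(\log q+\omega)$.*

*Proof.* We have $\mathrm{KL}(\dot\pi\|\pi)\le\omega N$. The function $\bar C$ is nonincreasing, so for $s$ of either sign,

$$\log\mathrm E_\pi e^{sC}=\int_{\beta-s}^\beta\bar C\le s\,\bar C(\beta-s).$$

The entropy inequality with $s=\pm\sqrt\omega$ gives the first claim. The second follows from $\mathrm{KL}(\dot\pi\|\pi)\ge\beta(\mathrm E_{\dot\pi}C-\min C)-N\log q$. □

## 6. *Mixing Speed*

Let $\tau$ be the inverse spectral gap of the accurate chain. In the presence of barriers, $\tau$ is exponential in $N$. Errors increase its exponent only slightly.

THEOREM 6.1. *Assume the hypotheses of Theorem 5.2. Start anywhere, and stop before each step with probability $p$, independently of the run. The outcome is within total variation distance $Kp\,N\tau e^{2\omega N}+e^{-N}$ of a distribution that satisfies (3).*

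*Proof.* By Lemma 2.1, we may replace the process by a Markov chain $\dot P$. Its equilibrium $\dot\pi$ satisfies (3). Since $\dot A\ge A/2$, its Dirichlet form $\dot{\mathcal E}$ is at least $e^{-\omega N}/2$ times the accurate one. Also $\mathrm{Var}_{\dot\pi}\le e^{\omega N}\mathrm{Var}_\pi$. Hence $\mathrm{Var}_{\dot\pi}G\le2\tau e^{2\omega N}\dot{\mathcal E}(G)$ for all $G$.

The chain holds with probability at least $1/q$. Expanding the square, as in [11], gives

$$\mathrm{Var}_{\dot\pi}(\dot PG)\le\mathrm{Var}_{\dot\pi}G-(2/q)\,\dot{\mathcal E}(G).$$

Because $\dot\pi\ge e^{-KN}$, the chain is within $e^{-N}$ of $\dot\pi$ after $n=\lceil KN\tau e^{2\omega N}\rceil$ steps. It stops earlier with probability at most $pn$. □

## 7. *Sparse Problems*

Let $\mathcal H$ be a set of $M$ ordered $r$-tuples of distinct variables. It is *$L$-balanced* if each variable lies in at most $LM/N$ tuples. A cost-function *on* $\mathcal H$ has the form

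$$C(x)=\frac NM\sum_{e\in\mathcal H}c_e(x_e),\qquad|c_e|\le1.$$

For arrays indexed by $[N]^r$, let $\langle Y,Z\rangle$ be the average of $YZ$. Let $\mathcal C$ be the convex hull of the arrays $s_1(v_1)\cdots s_r(v_r)$ with $|s_i|\le1$, and put $\|Y\|_\square=\max_{Z\in\mathcal C}\langle Y,Z\rangle$. Let $h$ be $N^r/M$ times the indicator of $\mathcal H$. We call $\mathcal H$ *$\gamma$-pseudorandom* if $\|h-1\|_\square\le\gamma$.

For example, take both orientations of each edge of a $d$-regular graph. The result is $2$-balanced. It is $\gamma$-pseudorandom if all eigenvalues but the top one have magnitude at most $\gamma d$. For fixed $d\ge3$, a random $d$-regular graph satisfies this with $\gamma=2/\sqrt d$, with probability tending to one [13].

The next lemma is a form of the dense model theorem. The proof is that of Gowers [15] and of Reingold et al. [22].

LEMMA 7.1. *For each $\zeta>0$ there is $\gamma>0$ with the following property. If $\mathcal H$ is $\gamma$-pseudorandom and $|Y|\le h$, then some $Y'$ has $|Y'|\le1$ and $\|Y-Y'\|_\square\le\zeta$.*

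*Proof.* By the minimax theorem, the least distance is

$$\max_{Z\in\mathcal C}\big(\langle Y,Z\rangle-\langle1,|Z|\rangle\big)\le\max_{Z\in\mathcal C}\langle h-1,|Z|\rangle.$$

Approximate $|s|$ on $[-1,1]$, within $\zeta/4$, by a polynomial $\sum p_js^j$. Every power of $Z$ lies in $\mathcal C$, and $h$ has average one. So the right side is at most $\zeta/2+\gamma\sum|p_j|$. □

THEOREM 7.2. *Fix $r$, $q$, $T$, $L$ and $\omega>0$. There are $\gamma,\delta>0$ and $N_0$ with the following property. Let $N\ge N_0$, and let $\mathcal H$ be $L$-balanced and $\gamma$-pseudorandom. For every cost-function on $\mathcal H$ and all errors of size $\delta$, every long-run distribution satisfies $e^{-\omega N}\pi\le\dot\pi\le e^{\omega N}\pi$.*

*Proof.* Constants may now depend on $L$. For each assignment $\mathbf i\in[q]^r$, apply Lemma 7.1 to the array $h(e)c_e(\mathbf i)$. In each resulting array, set to zero the entries with a repeated variable. For large $N$ this adds at most $\zeta$ to the error. The new arrays define a dense cost-function $C'$, with Boltzmann distribution $\pi'$.

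The difference $(C(x)-C'(x))/N$ is a sum of $q^r$ inner products of error arrays with members of $\mathcal C$. So $|C-C'|\le K\zeta N$, and $|\log(\pi/\pi')|\le K\zeta N$.

Define $f$ and $f'$ from $C$ and $C'$ as in §3.2. For any signs $s_v$ and any value $i$, the quantity $(T/N)\sum_vs_v(f(x)-f'(x))_{vi}$ is likewise a sum of boundedly many such inner products. Therefore $\sum_{v,i}|f(x)-f'(x)|_{vi}\le K\zeta N$ for every $x$. By balance the entries are bounded, so the same estimate holds for the sum of their squares.

Now regard the chain from Lemma 2.1 as an inaccurate annealer for $C'$. For small $\delta$, its acceptance probabilities are at least $e^{-2L/T}/2$. Its imbalance $a'$ with respect to $\pi'$ satisfies

$$\sum_{y\sim x}a'(x,y)^2\le K(\delta^2+\zeta)N.$$

Theorem 5.1, with $\alpha=1/2$, gives $|\log(\dot\pi/\pi')|\le K(\delta+\sqrt\zeta+N^{-1/4})^{1/2}N$. Take $\zeta$ and $\delta$ small and $N_0$ large. □

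## 8. *Limits*

The power of $\delta$ in (3) cannot exceed one. Take $C=0$ on $\{0,1\}^N$, with error $\xi=-\delta T\sum_v(y_v-x_v)$. Then $\dot\pi(x)\propto e^{\delta\sum x_v}$, so $\ell$ has range $\delta N$.

Nor is (3) a general property of annealing. The following example, built from the linearity test of Blum, Luby and Rubinfeld [2], has a valley of length proportional to $N^2$.

THEOREM 8.1. *Let $r=3$, $q=1000$ and $T=10^{-4}$. For all large odd $N$, there are a cost-function on a $5$-balanced hypergraph and errors of size $\delta=10^5/N$ for which $\max|\log(\dot\pi/\pi)|>N$.*

*Proof.* Index the variables by the integers $v$ with $|v|<N/2$, and put $z_v=e^{2\pi ix_v/q}$. Let $\mathcal H$ consist of the triples of distinct indices with sum zero. Then $M=\frac34N^2+O(N)$, and each index lies in at most $3N$ triples. Take $c_e=(1-\mathrm{Re}\,z_{v_1}z_{v_2}z_{v_3})/2$, and let $\Omega=\{x:C(x)\le N/300\}$.

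*The valley is long.* Put $\hat x(t)=N^{-1}\sum_vz_ve^{-ivt}$. Parseval's identity gives

$$\Big|\sum_{v_1+v_2+v_3=0}z_{v_1}z_{v_2}z_{v_3}\Big|=\frac{N^3}{2\pi}\Big|\int_0^{2\pi}\hat x(t)^3dt\Big|\le N^2\max_t|\hat x(t)|.$$

For large $N$, every $x\in\Omega$ therefore has a *reading*, meaning an angle $t$ with $|\hat x(t)|\ge0.74$.

Suppose $x,x'\in\Omega$ differ in at most $N/100$ variables, and have readings $t,t'$. Then $|\hat x|\ge0.72$ at both angles. The two Fourier characters have inner product of magnitude at most $\pi/(N|t-t'|)$, where distance is measured on the circle. Their Gram matrix gives $2(0.72)^2\le1+\pi/(N|t-t'|)$. So $|t-t'|\le100/N$.

The states $x^0$ and $x^1$, with $z_v=1$ and $z_v=(-1)^v$, have readings $0$ and $\pi$. Every path between them in $\Omega$ thus has at least $N^2/10^4$ steps.

Such a path exists. Round each angle $vt$ to a nearest multiple of $2\pi/q$, let $t$ run from $0$ to $\pi$, and change one variable at a time. This path has at most $qN^2$ steps, and its cost stays below $25N/q^2$.

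*The errors accumulate.* On $\Omega$, let $\varphi$ be the distance from $x^0$ within $\Omega$, capped at $N^2/10^4$. Put $\varphi=0$ elsewhere. For moves within $\Omega$, use the cost $C-\delta T\varphi$. For other moves, use $C$. These errors have size $\delta$.

Suppose $|\ell|\le N$, and take $G=\ell-\delta\varphi$ in (6), which holds for any cost-function. On edges within $\Omega$ we have $D+a=G(x)-G(y)$, so their terms are nonnegative. The other terms have total magnitude at most

$$N^{O(1)}q^Ne^{N-N/(300T)}\le e^{-25N}.$$

On our path, $\dot\pi\ge q^{-N}e^{-N-25N/(q^2T)}\ge e^{-9N}$. So $G$ changes by $O(e^{-8N})$ on each of its steps. It follows that $\ell(x^1)-\ell(x^0)=\delta\varphi(x^1)+o(1)=10N+o(1)$, a contradiction. □

## 9. *Summary*

At a fixed temperature, the equilibrium of a dense problem tolerates small errors in every move. The tolerance does not depend on the number of variables or on the mixing time. The same holds, to any fixed accuracy, on sufficiently pseudorandom balanced hypergraphs. For an implementer, the results say:

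¶ On a large dense problem, a fixed precision per move suffices for a fixed long-run quality per variable. A small constant fraction of the variables may be stale.

¶ On such a problem, the worst-case error per sweep nearly determines the damage. On other problems it need not: in Theorem 8.1 that error is bounded, while some state probability changes exponentially.

¶ Errors on a dense problem multiply the usual spectral bound on the run-time by at most $Ke^{2\omega N}$.

The results do not make slow annealing fast. The constants depend on $T$, and we have not estimated that dependence, so cooling to zero is not covered. In Theorem 7.2, the required pseudorandomness depends on $T$ and on the accuracy. Whether random graphs of small fixed degree tolerate errors at low temperature remains open.

## REFERENCES

[1] Arora, S., Karger, D., and Karpinski, M. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. System Sci. 58* (1999), 193–210.

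[2] Blum, M., Luby, M., and Rubinfeld, R. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci. 47* (1993), 549–595.

[3] Borkar, V. S., and Sundaresan, R. Asymptotics of the invariant measure in mean field models with jumps. *Stochastic Systems 2* (2012), 322–380.

[4] Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

[5] Crawford, N., and De Roeck, W. Stability of the uniqueness regime for ferromagnetic Glauber dynamics under non-equilibrium perturbations. arXiv:1612.02620, 2016.

[6] Daskalakis, C., Dikkala, N., and Jayanti, S. HOGWILD!-Gibbs can be PanAccurate. arXiv:1811.10581, 2018.

[7] De Sa, C., Olukotun, K., and Ré, C. Ensuring rapid mixing and low bias for asynchronous Gibbs sampling. arXiv:1602.07415, 2016.

[8] Diaconis, P., and Saloff-Coste, L. Logarithmic Sobolev inequalities for finite Markov chains. *Ann. Appl. Probab. 6* (1996), 695–750.

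[9] Eldan, R., and Gross, R. Decomposition of mean-field Gibbs distributions into product measures. *Electron. J. Probab. 23* (2018).

[10] Ferrari, P. A., Frigessi, A., and Schonmann, R. H. Convergence of some partially parallel Gibbs samplers with annealing. *Ann. Appl. Probab. 3* (1993), 137–153.

[11] Fill, J. A. Eigenvalue bounds on convergence to stationarity for nonreversible Markov chains, with an application to the exclusion process. *Ann. Appl. Probab. 1* (1991), 62–87.

[12] Freidlin, M. I., and Wentzell, A. D. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[13] Friedman, J. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc. 195* (2008).

[14] Gelfand, S. B., and Mitter, S. K. Simulated annealing with noisy or imprecise energy measurements. *J. Optim. Theory Appl. 62* (1989), 49–62.

[15] Gowers, W. T. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. *Bull. London Math. Soc. 42* (2010), 573–606.

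[16] Greening, D. R. Simulated annealing with inaccurate cost functions. University of California, Los Angeles, and IBM T.J. Watson Research Center.

[17] Lin, N., Smith, A., and Zhao, Y. Q. Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495, 2026.

[18] Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., and Wu, D. X. Locally stationary distributions: A framework for analyzing slow-mixing Markov chains. arXiv:2405.20849, 2024.

[19] Mitrophanov, A. Yu. Sensitivity and convergence of uniformly ergodic Markov chains. *J. Appl. Probab. 42* (2005), 1003–1014.

[20] Moser, J. On Harnack's theorem for elliptic differential equations. *Comm. Pure Appl. Math. 14* (1961), 577–591.

[21] O'Cinneide, C. A. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math. 65* (1993), 109–120.

[22] Reingold, O., Trevisan, L., Tulsiani, M., and Vadhan, S. Dense subsets of pseudorandom sets. In *Proc. 49th IEEE Symposium on Foundations of Computer Science* (2008), pp. 76–85.

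[23] Smale, S. An infinite dimensional version of Sard's theorem. *Amer. J. Math. 87* (1965), 861–866.

[24] Yomdin, Y., and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
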